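\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sensitivity and Individual Rates in Quantiser Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-point quantiser trained on $n$ samples from a bounded source has worst-case excess distortion of order $n^{-1/2}$, but the worst source changes with $n$. Bartlett, Linder and Lugosi (1998) asked for the best rate when the source is held fixed, and suggested that it may be $1/n$ for sufficiently regular and smooth densities. We answer their question by studying the sensitivity of codebooks to approximation. The following hold in every dimension and for every $k\ge2$.
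1) Every bounded source is learned at rate $o(n^{-1/2})$, and this is optimal: no design rule attains any prescribed rate $a_n=o(n^{-1/2})$ on all sources, even those with infinitely differentiable densities.
2) A single rule attains the optimal rate $1/n$ for every analytic or quasianalytic density on the cube, with no uniqueness, curvature or margin assumption.
3) These are the only two behaviours among the Denjoy--Carleman smoothness classes. A class has rate $1/n$ if it is quasianalytic, and is otherwise as hard as the class of all bounded sources.
\end{abstract}

\section{Introduction}

Vector quantisation, known in statistics as $k$-means clustering, compresses a random vector by replacing it with the nearest of $k$ codepoints. The source distribution is usually unknown, so the codepoints are learned from a sample of size $n$. The cost of learning is the expected excess of the mean squared error over that of the best codebook.

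The worst case of this cost is well understood. Bartlett, Linder and Lugosi \cite{BLL} showed that its minimax order over bounded sources is $n^{-1/2}$. Antos \cite{Antos} extended the lower bound to two codepoints and to bounded continuous densities. The dependence on $k$ and the dimension was pursued in \cite{BDL,AC} and determined recently in \cite{OptRates}.

These lower bounds use a different source for each sample size. They leave open how the error decreases as more data arrive from one source. The latter is called the \emph{individual}, or \emph{weak minimax}, rate. The concluding remarks of \cite{BLL} pose the problem of finding it. They suggest $O(1/n)$ for sufficiently regular and smooth densities, and offer no conjecture for the class of all bounded sources.

Subsequent work has identified conditions for fast rates. Pollard \cite{Pollard} proved a central limit theorem when the optimum is unique and the Hessian of the distortion is positive definite there. Antos, Gy\"orfi and Gy\"orgy \cite{AGG} obtained $O(1/n)$ for finitely supported sources and $O(\log n/n)$ under conditions of Pollard's type. Levrard reached $O(1/n)$ under such conditions \cite{Lev13} and under a margin condition \cite{Lev15}. The Hessian and margin conditions force the distortion to grow quadratically around its minimisers. To our knowledge, it has remained open both what happens without them and whether smoothness of the density can replace them.

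Our notions of sensitivity resemble an idea of Turner and Kab\'an \cite{TK}, from their study of model compression. They pair each predictor with its image under an approximation operator, and show that a target is easier to learn when the change, called its \emph{sensitivity}, is small. Since sensitivity is a property of the particular target, it is well suited to individual rates. We consider sensitivity first to an approximation of the codebook, and then to an approximation of the source.

\subsection{Contributions}
Our findings are collected in Theorem \ref{thm:main}, and are obtained as follows.
\begin{itemize}
\item In Section \ref{sec:all} we pair each codebook with its nearest optimal codebook, and deduce that empirical minimisation has rate $o(n^{-1/2})$ on every bounded source (Proposition \ref{prop:erm}).
\item In Section \ref{sec:fast} we define what it means for an optimum to have low sensitivity to approximation of the source. We give a rule that has rate $O(1/n)$ whenever such an optimum exists (Proposition \ref{prop:fast}).
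\item In Section \ref{sec:qa} we prove that every quasianalytic density has such an optimum, however degenerate its distortion function may be (Proposition \ref{prop:qa}).
\item Section \ref{sec:lower} gives matching lower bounds against all rules. In every smoothness class that is not quasianalytic, the convergence in $o(n^{-1/2})$ can be arbitrarily slow (Proposition \ref{prop:slow}). The rate $1/n$ cannot be improved even for polynomial densities (Proposition \ref{prop:par}).
\end{itemize}
Section \ref{sec:disc} shows that slow rates also occur for strongly log-concave sources in the plane, and discusses the scope of the results.

\subsection{Closest related work}
The closest results are the fast rates of \cite{AGG,Lev13,Lev15}. They concern the empirical minimiser and assume properties of the unknown optimum. Our fast rate assumes only smoothness of the density, and uses a different rule. The closest lower bounds, in \cite{BLL,Antos}, are minimax bounds and do not give a slow rate for any fixed source.

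Individual lower bounds for classification go back at least to \cite{AL}, and are now studied as universal learning \cite{BHMvHY}. A rate of the form ``$o(n^{-1/2})$ and nothing faster'' appears in the theory of agnostic classification of Hanneke and Moran \cite{HM}. In that setting the labels provide the freedom to construct hard distributions. Here the loss is fixed and geometric, there are only $kd$ parameters, and the source must be smooth.

There are parallels in \cite{TK} to our use of paired differences in place of a Minkowski difference, and to our strategy of searching a countable family for a low-sensitivity solution that fits the data. Several other ingredients are classical. Proposition \ref{prop:erm} is an equicontinuity argument of a kind familiar in stochastic programming \cite{Shapiro}. The proof of Proposition \ref{prop:qa} uses iterated Jacobian extensions \cite{Boardman}, known in numerical algebraic geometry as deflation \cite{LVZ,HW}. Selecting the first surviving hypothesis of a list is in the spirit of \cite{Cover}, and our final correction is a one-step estimator \cite[Section 5.7]{vdV}. Our main contributions are the fast rate without a curvature assumption, the individual lower bounds, and the exact boundary between them.

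\section{Individual rates through approximability}

\subsection{Notations and preliminaries}
Fix $d\ge1$ and $k\ge2$, and let $K=[0,1]^d$. A \emph{source} is a probability measure on $K$. Any bounded distribution becomes one after translating and rescaling. For a codebook $c\in K^k$ let
\[
\ell_c(x)\coloneqq\min_{j\le k}|x-c_j|^2,\qquad R_P(c)\coloneqq\int\ell_c\,dP,\qquad R_P^*\coloneqq\min_cR_P(c),\qquad \Delta_P(c)\coloneqq R_P(c)-R_P^*,
\]
where $|\cdot|$ is the Euclidean norm. Codepoints outside $K$, and encoders other than the nearest neighbour one, cannot reduce the distortion. We identify a density with its source, and also write $R_g(c)=\int_K\ell_c\,g$ for a signed function $g$.

A \emph{rule} is a sequence of measurable, possibly randomised, maps $\hat c_n\colon K^n\to K^k$. Its redundancy is
\[
J_n(P)\coloneqq\E\,\Delta_P\big(\hat c_n(X_1,\dots,X_n)\big),\qquad X_1,\dots,X_n\text{ i.i.d.\ from }P.
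\]
We write $P_n$ for the empirical measure and $R_n=R_{P_n}$. The letter $C$ denotes constants that may change from line to line. They may depend on $k$, $d$ and the source, but never on $n$.

Since $0\le\ell_c\le d$ and $|\ell_c-\ell_{c'}|\le2\sqrt d\,|c-c'|$, Hoeffding's inequality on a net of $K^k$ gives
\begin{equation}\label{eq:unif}
\Prob\Big(\sup_c|R_n(c)-R_P(c)|>s\Big)\le Cs^{-kd}e^{-ns^2/C},\qquad 0<s\le1.
\end{equation}

Let $C^\infty(K)$ be the set of restrictions to $K$ of smooth functions on $\R^d$. We grade these functions by the growth of their derivatives.

\begin{defn}[Denjoy--Carleman classes]
Let $M=(M_j)_{j\ge0}$ be non-decreasing and log-convex, with $M_0=1$. The class $C^M$ consists of those $f\in C^\infty(K)$ for which there exist $C,h>0$ such that
\begin{equation}\label{eq:CM}
|\partial^\alpha f|\le Ch^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all multi-indices }\alpha.
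\end{equation}
It is \emph{quasianalytic} if $\sum_{j\ge1}M_{j-1}/(jM_j)=\infty$.
\end{defn}

The choice $M_j=1$ gives the analytic functions, including Gaussian mixtures truncated to $K$. The Gevrey classes $M_j=(j!)^s$ with $s>0$ are not quasianalytic. The class with $M_j/M_{j-1}=\log^\beta(j+e)$, $\beta\ge0$, is quasianalytic exactly when $\beta\le1$. Every $C^M$ contains the analytic functions and is closed under products.

We use the following standard facts \cite[Sections 3 and 4]{BM}. Given a quasianalytic class $C^M$, let $\Q$ consist of the smooth functions on open subsets of Euclidean spaces that locally satisfy \eqref{eq:CM} with $M_{|\alpha|+r}$ in place of $M_{|\alpha|}$, for some integer $r\ge0$. Then $\Q$ is closed under sums, products, partial derivatives and composition, and the implicit function theorem holds within $\Q$. By the Denjoy--Carleman theorem, a function in $\Q$ whose Taylor series vanishes at a point is zero near that point.

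\begin{thm}\label{thm:main}
Let $d\ge1$ and $k\ge2$.
\begin{enumerate}
\item[(i)] Empirical minimisation satisfies $J_n(P)=o(n^{-1/2})$ for every source $P$.
\item[(ii)] Suppose $C^M$ is not quasianalytic. For every rule and every positive sequence $a_n=o(n^{-1/2})$, some density $f\in C^M$ has $\limsup_nJ_n(f)/a_n=\infty$.
\item[(iii)] There is a rule, depending only on $k$ and $d$, with $J_n(f)=O(1/n)$ for every density $f$ in every quasianalytic class $C^M$.
\item[(iv)] For every rule, some polynomial density $f$ has $\limsup_n nJ_n(f)>0$.
\end{enumerate}
\end{thm}

\subsection{Learning an arbitrary bounded source}\label{sec:all}
Fix $P$, and let the approximation operator $A$ send a codebook to a nearest optimal codebook. This operator is used only in the analysis. We call $|c-Ac|$ the sensitivity of $c$, in analogy with the weight sensitivity of \cite{TK}.

\begin{prop}\label{prop:erm}
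If $\hat c_n$ minimises $R_n$, then $\sqrt n\,J_n(P)\to0$ for every source $P$.
\end{prop}

Pairing $c$ with $Ac$ is what removes the need for a unique optimum. The difference between the losses of two unrelated optimal codebooks can fluctuate at order $n^{-1/2}$. The paired differences fluctuate at a vanishing fraction of that order.

\begin{proof}[Proof of Proposition \ref{prop:erm}]
As $R_n(\hat c_n)\le R_n(A\hat c_n)$, we have $\Delta_P(\hat c_n)\le(P-P_n)(\ell_{\hat c_n}-\ell_{A\hat c_n})$. Fix $t\in(0,1/2]$. The class $\mathcal D_t=\{\ell_c-\ell_{c'}:|c-c'|\le t\}$ is uniformly bounded by $2\sqrt d\,t$, and has sup-norm covering number at most $(C/s)^{2kd}$ at scale $s$. Dudley's entropy bound gives
\[
\E\sup_{g\in\mathcal D_t}(P-P_n)g\le Ct\sqrt{\log(1/t)/n}.
\]
The continuous function $\Delta_P$ is bounded away from zero on the compact set $\{c:|c-Ac|\ge t\}$. By \eqref{eq:unif}, $\hat c_n$ falls in this set with probability exponentially small in $n$. Hence $\limsup_n\sqrt nJ_n(P)\le Ct\sqrt{\log(1/t)}$, with $C$ independent of $t$. Now let $t\to0$.
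\end{proof}

\subsection{Learning sources with a low-sensitivity optimum}\label{sec:fast}
We now approximate the source, and ask how far the solution moves. Minimisation can be very sensitive: adding $\delta u$ to $F(u)=u^4$ moves the minimiser by order $\delta^{1/3}$. However, the same minimiser also solves $F'''(u)=0$, and the solution of this equation moves by only $O(\delta)$ under any perturbation of size $\delta$ in $C^4$. Our rule searches for a description of an optimum that is stable in this sense.

The distortion need not be smooth where the Voronoi diagram changes its combinatorial type. We therefore start by splitting the set of codebooks into pieces.

\begin{lem}\label{lem:charts}
There are finitely many real-analytic maps $\phi\colon(0,1)^p\to K^k$, called \emph{charts}, whose images have as their union the set of codebooks with distinct codepoints. Here $p\ge1$ depends on the chart. For each chart and each $g\in C^\infty(K)$, the function $F_g\coloneqq R_g\circ\phi$ is smooth and depends linearly on $g$. Moreover, on every closed ball $B\subset(0,1)^p$:
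\begin{enumerate}
\item[(a)] $\|F_g\|_{C^m(B)}\le C\|g\|_{C^m(K)}$, where $C$ depends only on $\phi$, $B$ and $m$;
\item[(b)] if $g\in C^M$, then $F_g$ satisfies a bound of the form \eqref{eq:CM}.
\end{enumerate}
\end{lem}

\begin{proof}
Each closed Voronoi cell in $K$ is a polytope defined by at most $k-1+2d$ inequalities. It is therefore a union of $N=N(k,d)$ simplices with disjoint interiors, where degenerate simplices are allowed as padding. Let $S$ be the set of tuples consisting of a codebook $c$ with distinct codepoints, the vertices $v_{ji0},\dots,v_{jid}$ ($i\le N$) of such a dissection of each cell $j$, and the volumes $a_{ji}$ of these simplices.

By the Tarski--Seidenberg theorem, $S$ is semialgebraic. Every semialgebraic set is a finite union of images of open cubes under Nash, hence real-analytic, maps \cite[Proposition 2.9.10]{BCR}. Adding a dummy parameter makes each cube have positive dimension. Let the charts be the $c$-components of these maps. They need not be injective.

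In each parametrisation, $c$, $v$ and $a$ are analytic functions of $u\in(0,1)^p$, and
\[
F_g(u)=\sum_{j,i}a_{ji}(u)\,\E_t\Big[\,|b_{ji}(u,t)-c_j(u)|^2\,g(b_{ji}(u,t))\Big],\qquad b_{ji}(u,t)\coloneqq\sum_{l=0}^dt_lv_{jil}(u)\in K,
\]
where $t$ is uniform on the standard simplex. Differentiating under the expectation gives smoothness and (a).

For (b), consider a derivative of order $q$ of the integrand at a point $(u,t)$ with $u\in B$. It is unchanged if $g$ is replaced by its Taylor polynomial of degree $q$ at $b_{ji}(u,t)$. By \eqref{eq:CM} and the monotonicity of $M$, this polynomial is bounded by $CM_q$ on the complex $\ell_1$-ball of radius $1/(2h)$ about that point. The functions $c,v,a$ extend holomorphically to a neighbourhood of $B$. Cauchy's estimate, on a polydisc whose radius is independent of $u$, $t$ and $q$, now gives (b).
\end{proof}

Our second approximation operator is truncation in the orthonormal tensor Legendre basis $(L_\alpha)$ of $L^2(K)$. Applied to the empirical measure, it gives for each $m\ge1$ the polynomial
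\[
\hat f_m\coloneqq\sum_{\alpha\in\{0,\dots,D\}^d}(P_nL_\alpha)L_\alpha,\qquad D\coloneqq\big\lfloor n^{1/(60(m+d))}\big\rfloor.
\]

\begin{lem}\label{lem:approx}
If $P$ has a density $f\in C^\infty(K)$, then $\Prob\big(\|\hat f_m-f\|_{C^m(K)}>n^{-1/3}\big)=O(1/n)$ for every fixed $m$.
\end{lem}

\begin{proof}
For $\alpha\in\{0,\dots,D\}^d$ we have $\|L_\alpha\|_\infty\le CD^{d/2}$, and Markov's polynomial inequality gives $\|L_\alpha\|_{C^m}\le CD^{2m+d/2}$. The operator $\sum_i\partial_i\,x_i(1-x_i)\,\partial_i$ is symmetric on $C^\infty(K)$, and $L_\alpha$ is an eigenfunction with eigenvalue $-\sum_i\alpha_i(\alpha_i+1)$. Applying it repeatedly shows that the coefficients of $f$ decay faster than any power of $|\alpha|$. Thus $\|\E\hat f_m-f\|_{C^m}$ decays faster than any power of $D$, and hence of $n$.

By Hoeffding's inequality, outside an event of probability $2(D+1)^d\exp(-n^{1/5}/2)$, every empirical coefficient is within $\|L_\alpha\|_\infty n^{-2/5}$ of its mean. In that case $\|\hat f_m-\E\hat f_m\|_{C^m}\le CD^{2m+2d}n^{-2/5}\le Cn^{-11/30}=o(n^{-1/3})$.
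\end{proof}

A \emph{differential polynomial} is a polynomial with rational coefficients in the coordinates of $u$ and finitely many partial derivatives of an unspecified function $F(u)$. Substituting a particular $F$ into a differential polynomial $G$ gives a function of $u$, denoted by $G[F]$.

\begin{defn}[Low-sensitivity optimum]
A \emph{description} is a triple $(\phi,G,B)$. Here $\phi$ is a chart on $(0,1)^p$, $G$ is a vector of $p$ differential polynomials, and $B\subset(0,1)^p$ is a closed ball with rational centre and positive rational radius. Its \emph{order} $m$ is two plus the highest order of derivative in $G$. Let $B'$ be the closed concentric ball of half the radius.

The description is \emph{regular} for $g\in C^\infty(K)$ if
\begin{equation}\label{eq:reg}
\sup_{u\in B}\big\|I-\nabla G[F_g](u)\big\|_{\mathrm{op}}\le\tfrac12\qquad\text{and}\qquad G[F_g]\text{ has a zero in }B'.
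\end{equation}
This zero is then unique, and we denote it by $u(g)$. The description is \emph{valid} for a density $f$ if it is regular for $f$ with strict inequality in \eqref{eq:reg}, the point $u(f)$ is interior to $B'$, and $\phi(u(f))$ is optimal for $f$. A density $f\in C^\infty(K)$ has a \emph{low-sensitivity optimum} if some description is valid for it.
\end{defn}

The next lemma explains the name.

\begin{lem}\label{lem:sens}
Fix a description of order $m$ and a density $f\in C^\infty(K)$. The following hold whenever $\delta\coloneqq\|g-f\|_{C^m(K)}$ is small enough.
\begin{enumerate}
\item[(a)] If the description is regular for $g$, then it is regular for $f$, and $|u(g)-u(f)|\le C\delta$.
\item[(b)] If the description is valid for $f$, then it is regular for $g$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:charts}(a), $\|G[F_g]-G[F_f]\|_{C^1(B)}\le C\delta$ for $\delta\le1$. Condition \eqref{eq:reg} is closed in $C^1(B)$, so if it fails for $f$ then it fails for all nearby $g$. If it holds for both, then
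\[
\tfrac12|u(g)-u(f)|\le\big|G[F_f](u(g))\big|=\big|(G[F_f]-G[F_g])(u(g))\big|\le C\delta.
\]
For (b), the strict inequality persists for small $\delta$. So $u\mapsto u-G[F_g](u)$ is $\frac12$-Lipschitz on $B$, and it moves $u(f)$ by at most $C\delta$. It maps the closed ball of radius $2C\delta$ about $u(f)$ into itself, and this ball lies in $B'$ for small $\delta$. Its fixed point is the required zero.
\end{proof}

There are countably many descriptions, and we fix an enumeration of them. Our rule splits a sample of size $2n$ into two halves, discarding one observation if the size is odd. The quantities $R_n$ and $\hat f_m$ are computed from the first half.

\begin{enumerate}
\item \emph{Selection.} Among the first $n$ descriptions, take the first one that is regular for $\hat f_m$, where $m$ is its order, and whose solution $\hat u\coloneqq u(\hat f_m)$ satisfies
\begin{equation}\label{eq:test}
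R_n(\phi(\hat u))\le\min_cR_n(c)+n^{-1/4}.
\end{equation}
\item \emph{Correction.} Let $\hat H\coloneqq\nabla^2F_{\hat f_m}(\hat u)$. Form $\hat H^\dagger$ by inverting the eigenvalues of $\hat H$ that exceed $n^{-1/4}$ and setting the others to zero. Let $\hat\gamma$ be the average over the second half of $\nabla_u\ell_{\phi(u)}(X_i)$ at $u=\hat u$, with ties between codepoints broken by index. Set $\tilde u\coloneqq\hat u-\hat H^\dagger\hat\gamma$.
\item \emph{Output.} Return $\phi(\tilde u)$. If no description was selected, or if $\tilde u\notin B$, return a minimiser of $R_n$ instead.
\end{enumerate}

\begin{prop}\label{prop:fast}
If $f$ has a low-sensitivity optimum, then this rule satisfies $J_n(f)=O(1/n)$.
\end{prop}

The selection step locates an optimum to within $O(n^{-1/3})$. This is enough in directions where the Hessian vanishes, since the cost there is at most cubic. The correction step improves the accuracy to order $n^{-1/2}$ in the remaining directions.

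\begin{proof}[Proof of Proposition \ref{prop:fast}]
Let $i_0$ be the index of a valid description, and put $\delta=n^{-1/3}$. Consider the event that $\sup_c|R_n(c)-R_f(c)|\le\delta$, and that $\|\hat f_m-f\|_{C^m}\le\delta$ for the orders $m$ of the first $i_0$ descriptions. By \eqref{eq:unif} and Lemma \ref{lem:approx}, its complement contributes $O(1/n)$ to the redundancy. We work on this event and take $n$ large. Only $i_0$ descriptions will be involved, so all constants, and the threshold on $n$, can be chosen uniformly over them.

By Lemma \ref{lem:sens}, description $i_0$ is regular for its $\hat f_m$, and its solution is within $C\delta$ of $u(f)$. Its empirical distortion is then at most $R_f^*+C\delta\le\min_cR_n(c)+C\delta$, so it passes \eqref{eq:test}. Hence the selected description has index at most $i_0$.

By Lemma \ref{lem:sens}(a), the selected description is regular for $f$, and $u^*\coloneqq u(f)$ satisfies $|\hat u-u^*|\le C\delta$. By \eqref{eq:test}, $\Delta_f(\phi(u^*))\le n^{-1/4}+C\delta$. The left side takes one of at most $i_0$ values, none depending on $n$, so it is zero for large $n$. Thus $u^*$ minimises $F\coloneqq F_f$ on $(0,1)^p$. In particular $\nabla F(u^*)=0$, and $H\coloneqq\nabla^2F(u^*)$ is positive semidefinite.

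Lemma \ref{lem:charts}(a) gives $\|\hat H-H\|\le C\delta$. By Weyl's inequality, each eigenvalue of $\hat H$ is either at most $C\delta$ in absolute value, or at least half the smallest positive eigenvalue of $H$. The threshold $n^{-1/4}$ separates these two groups, so
\[
\|\hat H^\dagger\|\le C,\qquad\|\hat H-\hat H\hat H^\dagger\hat H\|\le C\delta.
\]

The map $u\mapsto\ell_{\phi(u)}(x)$ is Lipschitz on $B$, uniformly in $x$. It is differentiable at $\hat u$ for almost every $x$, because the codepoints are distinct. By dominated convergence, $\hat\gamma=\nabla F(\hat u)+\xi$, where $\xi$ is centred given the first half of the sample. Also $|\xi|\le C$, and its conditional second moment is at most $C/n$.

Since $\nabla F(\hat u)=\hat H(\hat u-u^*)+O(\delta^2)$, the error $v\coloneqq\tilde u-u^*$ satisfies
\[
v=(I-\hat H^\dagger\hat H)(\hat u-u^*)+O(\delta^2+|\xi|).
\]
It follows that
\[
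|v|\le C(\delta+|\xi|),\qquad |Hv|\le|\hat Hv|+C\delta|v|\le C(\delta^2+|\xi|).
\]
If $\tilde u\in B$, then Taylor's theorem and the inequality $v^THv\le C|Hv|^2$ bound the excess distortion by
\[
F(\tilde u)-F(u^*)\le C|Hv|^2+C|v|^3\le C(\delta^3+|\xi|^2).
\]
If $\tilde u\notin B$, then $|v|$ is at least half the radius of $B$. The excess distortion is then at most $d\le C|v|^3$, and the same bound holds. Taking expectations and using $\delta^3=1/n$ finishes the proof.
\end{proof}

\subsection{Quasianalytic sources have a low-sensitivity optimum}\label{sec:qa}

\begin{prop}\label{prop:qa}
Every density in a quasianalytic class $C^M$ has a low-sensitivity optimum.
\end{prop}

Together with Proposition \ref{prop:fast}, this proves Theorem \ref{thm:main}(iii). The idea is to collect as many independent equations satisfied by an optimum as possible. Once no further equation can be added, the distortion is flat to infinite order along the solution set. Quasianalyticity then makes it constant there.

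\begin{proof}[Proof of Proposition \ref{prop:qa}]
An optimal codebook for a density $f$ has distinct codepoints, since moving a duplicate to a new point of the support would reduce the distortion. It therefore equals $\phi(u_0)$ for some chart $\phi$. Write $F=F_f$, which belongs to $\Q$ by Lemma \ref{lem:charts}(b).

Let $\mathcal I$ be the set of all functions $G[F]$ that vanish at $u_0$, where $G$ ranges over scalar differential polynomials. Then $\mathcal I\subset\Q$. As $u_0$ minimises $F$, the first partial derivatives of $F$ belong to $\mathcal I$.

Choose $g_1,\dots,g_r\in\mathcal I$ whose gradients at $u_0$ form a basis of the span of $\{\nabla h(u_0):h\in\mathcal I\}$. Split the coordinates as $u=(y,z)\in\R^r\times\R^{p-r}$ so that
\[
\Theta\coloneqq\det\frac{\partial(g_1,\dots,g_r)}{\partial(y_1,\dots,y_r)}
\]
is non-zero at $u_0=(y_0,z_0)$, with $\Theta=1$ if $r=0$. Near $u_0$, the common zero set of the $g_i$ is a graph $y=Y(z)$ whose components lie in $\Q$. We claim that $F=R_f^*$ on this graph near $u_0$. If $r=p$, the graph is the point $u_0$ and there is nothing to prove.

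Suppose $r<p$, and write $\bar h(z)=h(Y(z),z)$. For $h\in\mathcal I$ and $l\le p-r$, define
\[
T_lh\coloneqq\det\frac{\partial(g_1,\dots,g_r,h)}{\partial(y_1,\dots,y_r,z_l)}.
\]
This is again a differential polynomial applied to $F$. It vanishes at $u_0$, because $\nabla h(u_0)$ lies in the span of the $\nabla g_i(u_0)$. Thus $T_lh\in\mathcal I$. Implicit differentiation and the Schur complement formula give
\[
\partial_{z_l}\bar h=\overline{T_lh}\,/\,\bar\Theta .
\]
Consequently, if all derivatives of order at most $q$ of $\bar h$ vanish at $z_0$ for every $h\in\mathcal I$, then the same is true with $q+1$. The case $q=0$ holds by the definition of $\mathcal I$. So each $\bar h$ has zero Taylor series at $z_0$, and since $\bar h\in\Q$, it vanishes near $z_0$. Applying this to the first partial derivatives of $F$ shows that $\nabla F=0$ on the graph near $u_0$. This proves the claim.

Choose a rational $z_1$ close to $z_0$, and let $u^*=(Y(z_1),z_1)$; if $r=p$, let $u^*=u_0$. Then $\phi(u^*)$ is optimal. The $p$ functions $(g_1,\dots,g_r,z-z_1)$ vanish at $u^*$ and have an invertible Jacobian there. Multiplying them by a rational matrix close to the inverse of this Jacobian gives a system $G$ with $G[F](u^*)=0$ and $\|I-\nabla G[F](u^*)\|<1/4$. Any sufficiently small rational ball $B$ with $u^*$ interior to $B'$ makes $(\phi,G,B)$ valid.
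\end{proof}

\section{Lower bounds for a fixed source}\label{sec:lower}

\subsection{Ties that survive perturbation}
When two codebooks tie, a perturbation of size $n^{-1/2}$ can break the tie in either direction without being reliably detected. A fixed perturbation is detected eventually, so this alone gives no individual lower bound. We need ties that can be broken in either direction while leaving further ties of the same kind.

\begin{lem}\label{lem:baire}
Let $w\mapsto P_w$ be an affine map from a closed ball of a Banach space $E$ to sources, with $\mathrm{KL}(P_w\|P_{w'})\le C\|w-w'\|^2$ for a fixed $C$. Let $W_0$ be a non-empty subset of the ball. Suppose that for each $w\in W_0$ there are $w_+,w_-\in E$ and $\kappa>0$ such that, for all small $\eps>0$, we have $w+\eps w_\pm\in W_0$ and the sources $P_\pm\coloneqq P_{w+\eps w_\pm}$ satisfy
\begin{equation}\label{eq:gap}
2R^*_{(P_++P_-)/2}-R^*_{P_+}-R^*_{P_-}\ge\kappa\eps.
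\end{equation}
Then for every rule and every positive sequence $a_n=o(n^{-1/2})$, some $w$ in the closure $W$ of $W_0$ has $\limsup_nJ_n(P_w)/a_n=\infty$.
\end{lem}

\begin{proof}
Pinsker's inequality gives $\mathrm{TV}(P_w^{\otimes n},P_{w'}^{\otimes n})\le C\sqrt n\,\|w-w'\|$. As the loss is bounded, $w\mapsto J_n(P_w)$ is continuous. So the sets
\[
W_N\coloneqq\{w\in W:J_n(P_w)\le Na_n\text{ for all }n\ge N\},\qquad N\ge1,
\]
are closed. If the conclusion fails, they cover $W$. By Baire's theorem, some $W_N$ contains a non-empty relatively open subset of $W$. This subset contains a point $w\in W_0$, and hence contains $w+\eps w_\pm$ for all small $\eps$.

Distortion is linear in the source, so \eqref{eq:gap} implies $\Delta_{P_+}(c)+\Delta_{P_-}(c)\ge\kappa\eps$ for every codebook $c$. Take $\eps=b/\sqrt n$, with $b>0$ so small that $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le1/2$. Integrating against the minimum of the two sample distributions gives, for all large $n$,
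\[
2Na_n\ge J_n(P_+)+J_n(P_-)\ge\frac{\kappa b}{2\sqrt n}.
\]
This contradicts $a_n=o(n^{-1/2})$.
\end{proof}

\subsection{Smooth sources with arbitrarily slow rates}

\begin{prop}\label{prop:slow}
Suppose $C^M$ is not quasianalytic. For every rule and every positive sequence $a_n=o(n^{-1/2})$, some density $f\in C^M$ has $\limsup_nJ_n(f)/a_n=\infty$.
\end{prop}

We prepare for the proof with a supply of bump functions, a formula for two codepoints, and a reduction to the scalar case.

For a smooth function $w$ on $\R$, let
\begin{equation}\label{eq:norm}
\|w\|\coloneqq\sup_{j\ge0}\frac{\|w^{(j)}\|_\infty}{2^j\,j!\,M_j}.
\end{equation}
For every $\eta>0$ there is an even probability density $\psi_\eta$ supported in $[-\eta,\eta]$ with $\|\psi_\eta\|<\infty$. Indeed, the infinite convolution of centred uniform densities of summable widths $s_0\ge s_1\ge\cdots$ has $j$-th derivative bounded by $2^j/(s_0\cdots s_j)$ \cite[Theorem 1.3.5]{Hormander}. Take $s_0=s$ and $s_j=\min\{s,M_{j-1}/(jM_j)\}$. Only finitely many of these equal $s$, which gives a finite norm, and their sum tends to zero with $s$. This is the only use of the failure of quasianalyticity.

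For a centred real random variable $Z$, define
\[
U_Z(t)\coloneqq\E|Z-t|,\qquad\Gamma(Z)\coloneqq\sup_{t\in\R}\big\{U_Z(t)^2-t^2\big\}.
\]
Note that $\Gamma(Z)\le\E Z^2$, that $\Gamma(aZ)=a^2\Gamma(Z)$, and that $U_Z''$ is twice the density of $Z$ when one exists. The codebook $\{z\pm se\}$, with $|e|=1$ and $s\ge0$, has loss $|x-z|^2-2s|\langle x-z,e\rangle|+s^2$. Minimising over $s$, $z$ and $e$ shows that the optimal two-point distortion of a centred bounded vector $X$ is
\begin{equation}\label{eq:two}
\E|X|^2-\sup_{|e|=1}\Gamma(\langle X,e\rangle).
\end{equation}

\begin{lem}\label{lem:lift}
Given $L,\Lambda>0$, there are constants $\lambda>0$ and $\lambda'$, and a Markov kernel from $[-L,L]$ to $K$, with the following property. If $T$ is centred, $|T|\le L$, and $T$ has density at most $\Lambda$, then its image $P$ under the kernel has optimal $k$-point distortion
\[
R_P^*=\lambda\big(\E T^2-\Gamma(T)\big)+\lambda'.
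\]
If the density of $T$ satisfies \eqref{eq:CM} on $\R$, then $P$ has a density in $C^M$.
\end{lem}

\begin{proof}
The density bound gives $\Gamma(T)\ge(\E|T|)^2\ge\gamma\coloneqq(4\Lambda)^{-2}$. Let $X=(T,Y)$, where $Y$ has $d-1$ coordinates with density $\psi_{\sigma/\sqrt d}$, independent of each other and of $T$. Here $\sigma^2\le\min\{1,\gamma/2\}$ will be small.

We first show that the supremum in \eqref{eq:two} equals $\Gamma(T)$. Up to sign, each projection of $X$ has the form $Z=aT+bY'$, where $a\ge0$, $a^2+b^2=1$, and $Y'$ is centred, independent of $T$ and bounded by $\sigma$. If $a\le a_0\coloneqq\sqrt{\gamma/2}/L$, then $\Gamma(Z)\le\E Z^2\le\gamma\le\Gamma(T)$. Otherwise $U_{aT}''\le2\Lambda/a_0$, so
\[
U_Z(t)=\E\,U_{aT}(t-bY')\le U_{aT}(t)+\Lambda b^2\sigma^2/a_0 .
\]
For $|t|>L+1$ we have $U_Z(t)=|t|$. For $|t|\le L+1$, both $U_Z(t)$ and $U_{aT}(t)$ are at most $2L+2$. Hence
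\[
\Gamma(Z)\le a^2\Gamma(T)+4(L+1)\Lambda b^2\sigma^2/a_0\le\Gamma(T),
\]
once $\sigma$ is small enough in terms of $L$ and $\Lambda$. Equality is attained on the first axis.

Next form the equally weighted mixture of the law of $X$, centred at $z_0=0$, and $k-2$ translates of $\psi_{\sigma/\sqrt d}^{\otimes d}$, centred at $z_1,\dots,z_{k-2}$. Each component lies within $L+1$ of its centre, so the optimal distortion is at most $(L+1)^2$. An optimal codebook must therefore have a codepoint within $\varrho\coloneqq(L+1)(1+\sqrt k)$ of every $z_i$. Place the $z_i$ more than $2\varrho+4(L+1)$ apart. Then no codepoint of an optimal codebook serves two components.

Each of the $k-1$ components thus needs its own codepoint, and one is spare. The spare codepoint saves $\Gamma(T)\ge\gamma$ in the first component, and at most $\sigma^2<\gamma$ in any other. So the optimal distortion is $(\E T^2-\Gamma(T))/(k-1)$ plus a constant independent of $T$. Finally, apply a fixed similarity that maps the mixture into $K$. Tensor products, mixtures and similarities all preserve \eqref{eq:CM}.
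\end{proof}

Our scalar source is built from the Student density with two degrees of freedom, scaled as $\tau(x)=\frac12(1+x^2)^{-3/2}$. For this distribution, every threshold is known to be the midpoint of the two conditional means \cite{NBA}. In our notation,
\[
V(t)\coloneqq\int|x-t|\,\tau(x)\,dx=\sqrt{1+t^2},
\]
so all thresholds tie in the definition of $\Gamma$. We make the support compact while keeping an interval of ties.

\begin{lem}\label{lem:base}
There is an even, compactly supported density $f_0$ on $\R$ that satisfies \eqref{eq:CM} and is positive on $[-3,3]$, such that $U_0(t)\coloneqq\int|x-t|f_0(x)\,dx$ satisfies
\[
U_0\le V\text{ on }\R,\qquad U_0=V\text{ on }[-1,1],\qquad\kappa_0\coloneqq\inf_{|t|\ge2}\big\{V(t)^2-U_0(t)^2\big\}>0.
\]
\end{lem}

\begin{proof}
Let $\chi=\frac12(\ind_{[-3/2,3/2]}+\ind_{[-4,4]})*\psi_{1/4}$, and let $\nu$ be the measure with density $(1-\chi)\tau$ on $(0,\infty)$. It is supported in $[1,\infty)$ and has positive density on $[7/4,\infty)$. Denote its mass by $\omega$ and its barycentre by $b>1$. Choose $\eta<b-1$ with $0<2\omega\eta<\inf_t\int|x-t|\,d\nu$, and set
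\[
f_0\coloneqq\chi\tau+\omega\psi_\eta(\cdot-b)+\omega\psi_\eta(\cdot+b).
\]
This is an even, compactly supported density satisfying \eqref{eq:CM}, and $f_0\ge\tau/2$ on $[-3,3]$. We have $V(t)-U_0(t)=\zeta(t)+\zeta(-t)$, where
\[
\zeta(t)\coloneqq\int|x-t|\,d\nu-\omega\int|x-t|\,\psi_\eta(x-b)\,dx.
\]
If $|t-b|\le\eta$, then $\zeta(t)>0$ by the choice of $\eta$. Otherwise the subtracted term equals $\omega|b-t|$, so $\zeta(t)\ge0$ by Jensen's inequality. Equality holds for $t\le1$. The inequality is strict for $t\ge2$, since $\nu$ then has mass on both sides of $t$. Finally, $V^2-U_0^2$ is continuous and equals $1$ for large $|t|$, so $\kappa_0>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $E$ be the Banach space of smooth functions supported in $[-3,3]$ with finite norm \eqref{eq:norm}. For small $r>0$ and $\|w\|\le r$, the functions
\[
f_w\coloneqq f_0-w''/2
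\]
are centred densities satisfying \eqref{eq:CM}. They share a bounded support and an upper bound, and they are uniformly bounded below on $[-3,3]$. Hence $\mathrm{KL}(f_w\|f_{w'})\le\int(f_w-f_{w'})^2/f_{w'}\le C\|w-w'\|^2$.

Let $T_w$ have density $f_w$, and let $P_w$ be its image under Lemma \ref{lem:lift}. The map $w\mapsto P_w$ is affine, and it inherits the divergence bound by data processing. Integration by parts gives $U_{T_w}=U_0-w$, so
\begin{equation}\label{eq:Gw}
\Gamma(T_w)=1-\inf_t\big\{V(t)^2-(U_0(t)-w(t))^2\big\}.
\end{equation}
Let $W_0$ consist of those $w\ge0$ with $\|w\|<r$ that vanish on some non-degenerate subinterval of $[-1,1]$. It contains $0$. By \eqref{eq:Gw} and Lemma \ref{lem:base}, $\Gamma(T_w)=1$ for all $w\in W_0$.

Suppose $w\in W_0$ vanishes on $[t_0-2\eta,t_0+2\eta]\subset[-1,1]$, and define
\[
w_+\coloneqq\ind_{[t_0,5/2]}*\psi_\eta,\qquad w_-\coloneqq\ind_{[-5/2,t_0]}*\psi_\eta.
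\]
Both belong to $E$. The function $w+\eps w_+$ vanishes on $[t_0-2\eta,t_0-\eta]$, and $w+\eps w_-$ vanishes on $[t_0+\eta,t_0+2\eta]$. So both lie in $W_0$ for small $\eps>0$.

Their midpoint $\bar w$ is non-negative, and is at least $\eps/2$ on $[-2,2]$. Since $V\ge1$ and $U_0-\bar w\ge0$, the expression $V^2-(U_0-\bar w)^2$ is at least $\eps/2$ on $[-2,2]$, and at least $\kappa_0$ elsewhere. Thus $\Gamma(T_{\bar w})\le1-\eps/2$ for small $\eps$. The second moment is linear in the source, so Lemma \ref{lem:lift} gives \eqref{eq:gap} with $\kappa=\lambda$. Lemma \ref{lem:baire} now applies.
\end{proof}

\subsection{Optimality of the fast rate}

\begin{prop}\label{prop:par}
For every rule, some polynomial density $f$ on $K$ has $\limsup_nnJ_n(f)>0$.
\end{prop}

\begin{proof}
Let $e_c(x)$ be the first coordinate of the difference between $x$ and its nearest codepoint, with ties broken by index. Translating every codepoint by $\int e_cf$ along the first axis shows that
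\begin{equation}\label{eq:shift}
\Delta_f(c)\ge\Big(\int_Ke_cf\Big)^2 .
\end{equation}
Voronoi cells are convex, so by Blaschke's selection theorem the family $\{e_c\}$ has compact closure in $L^2(K)$. Each member of this closure is $x_1$ minus a function taking at most $k$ values, and so is not constant. By compactness, there are $\kappa>0$ and a finite set $\mathcal A$ of $N$ non-zero multi-indices such that $\max_{\alpha\in\mathcal A}|\int e_cL_\alpha|\ge\kappa$ for every $c$.

Consider $f_\theta=1+\sum_{\alpha\in\mathcal A}\theta_\alpha L_\alpha$, for $\theta$ in a closed cube about the origin so small that $f_\theta\ge1/2$. Fix $0<\eta<\kappa^2/(16N^2(N+1))$, and suppose $nJ_n(f_\theta)\to0$ for every $\theta$. As in Lemma \ref{lem:baire}, Baire's theorem gives an open set of parameters and an $n_0$ such that $J_n\le\eta/n$ on this set for all $n\ge n_0$.

Take $\theta$ in this set, put $\eps=1/(2N\sqrt n)$, and consider the $N+1$ densities $f_\theta$ and $f_\theta+\eps L_\alpha$, $\alpha\in\mathcal A$. For large $n$, their redundancies sum to at most $(N+1)\eta/n$. By \eqref{eq:shift}, the excess distortions of any one codebook under these densities sum to at least $\kappa^2\eps^2/2$.

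Each perturbed density has divergence at most $2\eps^2$ from $f_\theta$, so the corresponding sample distributions are within total variation $\eps\sqrt n=1/(2N)$. The minimum of all $N+1$ sample distributions therefore has mass at least $1/2$. Hence the redundancies sum to at least $\kappa^2/(16N^2n)$, contradicting the choice of $\eta$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Discussion and potential extensions}\label{sec:disc}

\subsection{Log-concave sources}
Scalar sources with a strictly log-concave density and bounded support have fast rates \cite{AGG}. One might hope that this shape constraint, or a positive lower bound on the density, also suffices for vectors. It already fails in the plane.

\begin{prop}
Let $d=k=2$. For every rule and every positive sequence $a_n=o(n^{-1/2})$, there is a density $f$ on a closed disc, smooth, positive and strongly log-concave there, with $\limsup_nJ_n(f)/a_n=\infty$.
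\end{prop}

\begin{proof}
Up to a similarity we may work on the unit disc, in polar coordinates $(\rho,\theta)$. Let $f_0\propto e^{-\rho^2/2}$, and choose $b\in C_c^\infty(0,1)$ with $\int b\rho\,d\rho=0$ and $\int b\rho^2\,d\rho=1$. Let $E$ be the space of $\pi$-periodic functions with finite norm \eqref{eq:norm}, taking $M_j=j!$. For small $r$ and $\|w\|\le r$, the functions
\[
f_w\coloneqq f_0-\tfrac14\,b(\rho)\,(w+w'')(\theta)
\]
are even, uniformly positive, strongly log-concave densities. In particular they satisfy the divergence bound of Lemma \ref{lem:baire}.

As distributions on the circle, $|\cos|''+|\cos|=2\delta_{\pi/2}+2\delta_{-\pi/2}$. So the projection $Z$ of $X\sim f_w$ in direction $\vartheta$ has $\E|Z|=h_0-w(\vartheta+\pi/2)$, for a constant $h_0>0$.

The optimal threshold for a symmetric log-concave variable is zero \cite{Tarpey}. Indeed, $q(t)=\E(Z-t)_+$ is log-concave by Pr\'ekopa's theorem, so $U_Z(t)^2-t^2=4q(t)q(-t)\le4q(0)^2=(\E|Z|)^2$. By \eqref{eq:two},
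\[
R^*_{f_w}=\E|X|^2-(h_0-\min w)^2.
\]
Let $W_0$ consist of those $w\ge0$ with $\|w\|<r$ that vanish on some interval $[t_0-2\eta,t_0+2\eta]$, where we may assume $0<\eta<1/4$. Let $w_+$ be the $\pi$-periodisation of $\ind_{[t_0,t_0+\pi/2]}*\psi_\eta$, and let $w_-=1-w_+$. Then $w+\eps w_\pm\in W_0$ for small $\eps$, and their midpoint has minimum $\eps/2$. The left side of \eqref{eq:gap} equals $2h_0\eps-\eps^2/2$, and Lemma \ref{lem:baire} applies.
\end{proof}

\subsection{The scope of the fast rate}
Theorem \ref{thm:main}(iii) covers sources that the Hessian and margin conditions exclude. For an example on $[-1,1]$ with $k=2$, let $Q(t)=t^2+a^2(1-t^4)^2$ and $U=\sqrt Q$. Direct calculation gives
\[
4U^3U''=2QQ''-(Q')^2=4a^2(1-6t^4+21t^8)+O(a^4),
\]
which is positive on $[-1,1]$ for small $a>0$. Also $U(\pm1)=1$ and $U'(\pm1)=\pm1$. So $U''/2$ is a positive, even, analytic density, and $\E|X-t|=U(t)$ on $[-1,1]$. The best codebook with threshold $t$ has excess distortion $a^2(2t^4-t^8)$. Quadratic growth therefore fails at the unique optimum, while our rule still has rate $1/n$.

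The constant in this rate depends on the source, as it must in view of the minimax lower bound. We make no claim that the rule is computationally efficient. Lemma \ref{lem:charts} uses the fact that the support is a polytope, and we have not treated curved or unbounded supports. Parts (i) and (iii) of Theorem \ref{thm:main} use different rules, and we do not know whether one rule can achieve both.

\section{Conclusions}
We have determined the individual rate of empirical quantiser design, as asked in \cite{BLL}. (1) Over all bounded sources it is $o(n^{-1/2})$, and no prescribed rate of smaller order than $n^{-1/2}$ is attainable. (2) The rate $1/n$ is attainable whenever some optimum has a description with low sensitivity to approximation of the source, even if the minimum itself is degenerate. (3) A Denjoy--Carleman class guarantees the rate $1/n$ exactly when it is quasianalytic.

The search for a stable description used little about quantisation beyond Lemma \ref{lem:charts} and an unbiased gradient estimate. It would be interesting to find out which other non-convex learning problems obey the same dichotomy.

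\begin{thebibliography}{99}
\bibitem{Antos} A.~Antos. Improved minimax bounds on the test and training distortion of empirically designed vector quantizers. \emph{IEEE Trans. Inform. Theory}, 51(11):4022--4032, 2005.
\bibitem{AGG} A.~Antos, L.~Gy\"orfi, and A.~Gy\"orgy. Individual convergence rates in empirical vector quantizer design. \emph{IEEE Trans. Inform. Theory}, 51(11):4013--4022, 2005.
\bibitem{AL} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 30:31--56, 1998.
\bibitem{AC} G.~Appert and O.~Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.
\bibitem{BLL} P.~L. Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44(5):1802--1813, 1998.
\bibitem{BDL} G.~Biau, L.~Devroye, and G.~Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Inform. Theory}, 54(2):781--790, 2008.
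\bibitem{BM} E.~Bierstone and P.~D. Milman. Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Math.}, 10:1--28, 2004.
\bibitem{Boardman} J.~M. Boardman. Singularities of differentiable maps. \emph{Publ. Math. IH\'ES}, 33:21--57, 1967.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BHMvHY} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.
\bibitem{Cover} T.~M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.}, 1:862--871, 1973.
\bibitem{HM} S.~Hanneke and S.~Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem{HW} J.~D. Hauenstein and C.~W. Wampler. Isosingular sets and deflation. \emph{Found. Comput. Math.}, 13:371--403, 2013.
\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
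\bibitem{Lev13} C.~Levrard. Fast rates for empirical vector quantization. \emph{Electron. J. Stat.}, 7:1716--1746, 2013.
\bibitem{Lev15} C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Ann. Statist.}, 43(2):592--619, 2015.
\bibitem{LVZ} A.~Leykin, J.~Verschelde, and A.~Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.}, 359:111--122, 2006.
\bibitem{NBA} V.~B. Nevzorov, N.~Balakrishnan, and M.~Ahsanullah. Simple characterizations of Student's $t_2$-distribution. \emph{The Statistician}, 52:395--400, 2003.
\bibitem{OptRates} Optimal rates for learning $k$-means. Preprint, arXiv:2612.45100.
\bibitem{Pollard} D.~Pollard. A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10:919--926, 1982.
\bibitem{Shapiro} A.~Shapiro. Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.}, 30:169--186, 1991.
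\bibitem{Tarpey} T.~Tarpey. Two principal points of symmetric, strongly unimodal distributions. \emph{Statist. Probab. Lett.}, 20:253--257, 1994.
\bibitem{TK} A.~J. Turner and A.~Kab\'an. Approximability and generalisation. arXiv preprint, March 2022.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
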